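# Limits of Delay-Oblivious Linear Methods for Asynchronous Pipeline Parallel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous pipeline parallelism keeps every device busy, but gives the optimizer stale gradients. Ajanthan et al. (2025) address this with a momentum method whose coefficients do not depend on the delay, and leave open whether its stated $O(1/T)$ rate can be improved. We study all deterministic linear methods with predetermined scalar coefficients shared by the stages, on smooth convex functions with exact gradients. Consider at least four stages and a horizon $T$ polynomially larger than $\tau$. We prove that any such method that remains stable under all time-varying stage delays up to $2\tau$ has error $\Omega(\tau^2/T^2)$ on every delay pattern bounded by $\tau$, **even when no delay occurs**. Waiting for the worst possible delay attains this bound. In contrast, when all stages share one constant delay, we construct a single method that attains $O(1/T^2)$ for every value of that delay, with a constant that is optimal up to logarithms of the delay.

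## 1. Introduction

Pipeline Parallelism (PP) divides a network into stages placed on different devices. In asynchronous PP, a stage keeps updating its weights while earlier microbatches are still in flight, so its gradients refer to old weights. An optimizer can respond by measuring the delays and discarding or reweighting gradients. It can also ignore the delays and rely on its own dynamics to absorb them.

Ajanthan et al. (2025) take the second route, with a discounted variant of Nesterov Accelerated Gradient (NAG). Their theorem states an $O(1/T)$ rate for every constant delay, using the same coefficients for all delays. They attribute the loss of the $O(1/T^2)$ rate to the delay, and assume a constant delay for simplicity. They also deploy their optimizer in SWARM (Ryabinin et al., 2023), a decentralized system in which delays need not be constant.

We ask how far this approach can go. We allow any momentum schedule, any look-ahead and any amount of memory, provided that gradients are combined linearly with scalar coefficients fixed in advance and shared by the stages. We call such methods *oblivious*.

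Oracle lower bounds do not settle this question, because they charge a method only for delays that occur. They leave room for a method that is fully accelerated when gradients are fresh and merely slows down when they are stale. We show that the existence of such an oblivious method depends on whether the delays can vary.

For smooth convex functions and exact gradients, our contributions are as follows:

- **A tight lower bound.** With at least four stages and $T\ge\mathrm{poly}(\tau)$, stability under all stage delays up to $2\tau$ forces error $\Omega(\tau^2/T^2)$ on every delay pattern bounded by $\tau$ (Theorem 1 and Corollary 1).
- **An accelerated method for constant delays.** One oblivious method has error $O(\tau^2\log^{2+\varepsilon}\tau/T^2)$ for every constant delay $\tau$ shared by the stages, once $T\gtrsim\tau\log^2\tau$ (Theorem 3).
- **The best rate over all bounded delays.** If delays may vary, one oblivious method can attain $O(\psi(T)/T^2)$ for every delay bound, for any prescribed $\psi(T)\to\infty$. None attains $O(1/T^2)$, even with a single stage (Theorem 2 and Corollary 2).

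## 2. Preliminaries

We define the delay model and the class of methods, and then recall the known guarantees that we use.

### 2.1 Problem Setup

Write the weights as $x=(x^{(1)},\dots,x^{(P)})$, with one block per stage. The objective $f$ is convex and $\beta$-smooth, with a minimizer $w^*$. At step $t$ the optimizer submits a query $y_t$ and receives

$$
g_t=\nabla f\big(y^{(1)}_{t-\tau_{1,t}},\dots,y^{(P)}_{t-\tau_{P,t}}\big),\qquad y_t=w_1\ \text{ for } t\le1. \tag{1}
$$

A *delay pattern* is an integer array $S=(\tau_{i,t})$. Let $\mathcal S_\tau$ be the set of patterns with

$$
\tau\ge\tau_{1,t}\ge\tau_{2,t}\ge\dots\ge\tau_{P,t}\ge0\qquad\text{for all }t.
$$

Thus earlier stages are always at least as stale as later ones. Delays may change freely between steps, so microbatches may overtake one another.

A pattern is *common* if all stages have the same delay at each step. We write $[\tau]$ for the pattern whose entries all equal $\tau$. This is the model analyzed by Ajanthan et al. The PipeDream pattern $\tau_{i,t}=P-i$ (Narayanan et al., 2019) belongs to $\mathcal S_{P-1}$.

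### 2.2 Oblivious Methods

An *oblivious method* is given by two fixed arrays of real numbers. Its queries and outputs are

$$
y_t=w_1-\frac1\beta\sum_{s<t}h_{t,s}\,g_s,\qquad w_{T+1}=w_1-\frac1\beta\sum_{s\le T}h'_{T,s}\,g_s. \tag{2}
$$

These are the fixed-step methods of Drori and Teboulle (2014), run on delayed gradients. The arrays may be designed for a given horizon or delay bound, but may not depend on $f$, $w_1$ or the actual pattern. The method of Ajanthan et al.,

$$
y_t=w_t+\gamma_t(w_t-w_{t-1}),\qquad w_{t+1}=y_t-\tfrac{1-\gamma_t}{\beta}\,g_t,
$$

has this form for every schedule $\gamma_t$. So do heavy-ball momentum, linear weight prediction and linear gradient forecasting. Adam-type normalization and projections do not.

We measure the worst-case error *on a given pattern*,

$$
E_T(S)=\sup\frac{f(w_{T+1})-f(w^*)}{\beta\|w_1-w^*\|^2},
$$

where the supremum is over block dimensions, objectives and $w_1\ne w^*$. Let $\overline E_T(\tau)$ be the maximum of $E_T(S)$ over $\mathcal S_\tau$. Let $\overline E^{\,\rm com}_T(\tau)$ be the maximum over the common patterns in $\mathcal S_\tau$. Returning $w_1$ gives error $1/2$.

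*Remark.* We do not use the convergence theorem of Ajanthan et al. Its proof derives $\|w_{t+1}-w_t\|=O(1/t)$ from bounded gradients alone. That step has a gap, since the step length is constant on a linear function.

### 2.3 Nesterov Accelerated Gradient and Waiting

Let $\phi$ be convex and $\beta$-smooth, with a minimizer within distance $D$ of the starting point. Without delays, the following guarantees hold for methods with fixed coefficients.

- **(F1)** After $k$ gradient evaluations, NAG returns $x$ with $\phi(x)-\min\phi\le2\beta D^2/(k+1)^2$ (Nesterov, 1983; Beck and Teboulle, 2009, Theorem 4.4).
- **(F2)** After $k\ge1$ further evaluations, OGM-G started at $x$ returns $x'$ with $\|\nabla\phi(x')\|^2\le4\beta(\phi(x)-\min\phi)/(k+1)^2$ (Kim and Fessler, 2021, Theorem 6.1). Hence $2k$ evaluations give $\|\nabla\phi(x')\|\le3\beta D/k^2$. This combination is due to Nesterov et al. (2021).

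If a query is held for $\tau+1$ steps, the last gradient received is exact under every pattern in $\mathcal S_\tau$. Running NAG in this way is the standard *waiting* method (Arjevani et al., 2020). It is oblivious, and (F1) gives

$$
\overline E_T(\tau)\le\frac{2(\tau+1)^2}{T^2}. \tag{3}
$$

## 3. Results

We first treat varying delays and then constant ones. Throughout, $L=\tau+1$.

### 3.1 Lower Bounds for Varying Delays

Waiting appears wasteful, since it pays for the delay bound even when all gradients are fresh. Our main theorem shows that an oblivious method that avoids this cost on one pattern is exponentially unstable on another.

**Theorem 1.** *Let $P\ge4$ and $\kappa>2(P-1)/(P-3)$. There is $c=c(P,\kappa)>0$ such that, for every oblivious method, every $\tau\ge0$ and every $T\ge L^\kappa$,*

$$
\min_{S\in\mathcal S_\tau}E_T(S)\le\frac{cL^2}{T^2}\quad\Longrightarrow\quad\overline E_T(2\tau)\ge\frac{cL^2}{T^2}\exp\Big(\frac{T}{L^\kappa}\Big).
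$$

*Proof sketch.* On a quadratic with curvature $\mu$, the output is a polynomial $q(\mu)$. A fast method makes $q$ small on most of $[0,1]$, which forces it to be large at nearby complex points. Stages with different delays can rotate the gradient, so they can reproduce the behavior of the method at complex curvatures. Stability therefore limits the growth of $q$ off the real axis. Appendices A.1–A.3 give the full proof. ∎

For an eight-stage pipeline one can take $\kappa=3$. The hard functions are quadratics of rank two. They can be replaced by functions with bounded gradients (Appendix A.1).

**Corollary 1.** *With $P,\kappa,c$ as above, there is $C=C(P,\kappa)$ with the following property. If $T\ge CL^\kappa\log(L+1)$ and an oblivious method has $\overline E_T(2\tau)\le1$, then*

$$
E_T(S)>\frac{cL^2}{T^2}\qquad\text{for every }S\in\mathcal S_\tau,\text{ including }S=[0].
$$

*Proof.* Put $x=T/L^\kappa$. The conclusion of Theorem 1 reads $\overline E_T(2\tau)\ge cL^{2-2\kappa}e^x/x^2$. This exceeds $1$ when $x\ge C\log(L+1)$ and $C$ is large enough. ∎

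By (3), waiting achieves $\overline E_T(2\tau)\le8L^2/T^2$, so the bound is tight up to a constant on every such pattern. A method that reads timestamps can instead wait only until the gradient at its current query arrives. It has the same worst-case guarantee, and error $O(1/T^2)$ on $[0]$. In this regime, obliviousness therefore costs a factor $\Theta(L^2)$ on delay-free runs.

**Common delays.** Without different delays across stages, we prove a weaker bound that holds for any number of stages.

**Theorem 2.** *For every $P\ge1$, every oblivious method, every $\tau\ge0$ and every $T\ge L$,*

$$
\min_{S\in\mathcal S_\tau}E_T(S)\le\frac{L}{5000\,T^2}\quad\Longrightarrow\quad\overline E^{\,\rm com}_T(2\tau)\ge\frac{L}{5000\,T^2}\,e^{T/L}.
$$

The proof, in Appendix A.4, uses only one-dimensional quadratics. In both theorems, the bad function and pattern may depend on the method and on $T$.

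### 3.2 Acceleration for Every Constant Delay

The obstruction disappears in the model of Ajanthan et al.

**Theorem 3.** *For every $\varepsilon\in(0,1]$, there are a single oblivious method and a constant $C_\varepsilon$ such that, for every $\tau\ge0$ and every $T\ge C_\varepsilon L\log^2(L+1)$,*

$$
E_T([\tau])\le C_\varepsilon\,\frac{L^2\log^{2+\varepsilon}(L+1)}{T^2}.
$$

*Proof sketch.* We run a waiting method for each dyadic guess of the delay. Wrong guesses may produce very bad points, and a linear method cannot compare candidates. However, switching the query from $x$ to $\bar x$ and subtracting two responses gives $\nabla f(\bar x)-\nabla f(x)$ if the delay lies in a chosen range, and zero otherwise. We build an accelerated method whose total displacement is a combination of only $O(\log T)$ such differences. Recomputing them through this test removes every wrong guess. Appendix A.5 gives the full proof. ∎

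Even when $\tau$ is known, the error is $\Omega(L^2/T^2)$ (Arjevani et al., 2020). Theorem 3 is thus optimal in $T$, and optimal in $\tau$ up to the logarithm. It does not assume bounded gradients. It relies on exact cancellation, and we do not propose it as a training algorithm.

### 3.3 One Method for All Delay Bounds

**Corollary 2.** *Let $P\ge1$.*

1. *If an oblivious method has $\liminf_T T^2E_T([0])<\infty$, then for some fixed $\tau$ its error $\overline E^{\,\rm com}_T(\tau)$ grows exponentially along a sequence of horizons.*
2. *For every positive $\psi(T)\to\infty$, one oblivious method satisfies $\overline E_T(\tau)\le\psi(T)/T^2$ for every $\tau$ and all $T\ge T_0(\tau)$.*

*Proof.* For the first claim, suppose $E_T([0])\le C/T^2$ infinitely often, and apply Theorem 2 with $L\ge5000C$.

For the second, let epoch $m\ge0$ consist of steps $2^m,\dots,2^{m+1}-1$. In that epoch, run waiting NAG from $w_1$, holding each query for

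$$
L_m=\max\Big\{1,\Big\lfloor\big(\inf_{T\ge2^m}\psi(T)/32\big)^{1/2}\Big\rfloor\Big\}
$$

steps. Output the result of the last completed epoch, whose length is at least $T/4$. Since $L_m\to\infty$, eventually $L_m>\max\{1,\tau\}$. Then (3) bounds the error by $32L_m^2/T^2\le\psi(T)/T^2$. ∎

## 4. Related Work

**Lower bounds under delay.** Arjevani et al. (2020) prove the $\Omega(L^2/T^2)$ bound for span methods on the pattern $[\tau]$. Their bound concerns runs on which the delay occurs. The closest precedent for Corollary 1 is Attia et al. (2024, Appendix D), who show that asynchronous SGD with a constant step size must pay for the maximum delay. Gürbüzbalaban et al. (2026) show that NAG and heavy ball with constant parameters lose acceleration under any positive constant delay. The last two results concern particular recurrences. Ours cover arbitrary time-varying coefficients and memory, including methods that wait.

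**Asynchronous methods.** Gürbüzbalaban et al. (2026) also recover acceleration without idling, using parameters tuned to the delay. Mishchenko et al. (2022) use observed delays to avoid dependence on the maximum delay, and Attia et al. (2024) do so with accelerated rates. Aviv et al. (2021) need no delay information, but use projections and obtain a delay term of order $1/T$. Ilin and Richtárik (2026) analyze PipeDream itself. We know of no earlier method of the form (2) that is accelerated for all constant delays at once.

**Techniques.** Polynomial lower bounds for quadratics are classical (Nemirovsky, 1992). We take the term *oblivious* from Arjevani and Shamir (2016). Using time-varying perturbations to reproduce complex gains is in the spirit of necessity proofs in robust control (Shamma, 1994). In control, time-invariant controllers can have a limited delay margin (Middleton and Miller, 2007), whereas periodic linear controllers can handle any prescribed range of constant delays (Miller and Davison, 2005). Theorem 3 is an optimization counterpart of the latter result, with no prescribed range and a near-optimal rate. Its inner loop is an inexact proximal point method (Rockafellar, 1976).

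## 5. Conclusion

For oblivious methods, the assumption of a constant delay changes which rates are possible. With one constant delay, a single method attains $O(1/T^2)$ for every value of that delay. With adversarially varying delays, at least four stages and a long enough horizon, a stable method cannot beat waiting by more than a constant factor, even on delay-free runs.

Three questions remain open. For common varying delays, the optimal delay-free constant lies between orders $L$ and $L^2$. We do not know whether the logarithm in Theorem 3 is necessary. We also do not know whether one oblivious method attains $O(1/T^2)$ on all constant but stage-dependent patterns.

## Appendix A. Theoretical Analysis

We first reduce the lower bounds to statements about a polynomial, and then prove the three theorems. By scaling, take $\beta=1$.

### A.1 The Polynomial of an Oblivious Method

Fix an oblivious method, a pattern $S\in\mathcal S_\tau$ and a horizon $T\ge L$. Divide the steps into $n=\lceil T/L\rceil\le2T/L$ consecutive windows of length $L$, the last possibly shorter. Define

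$$
\sigma(t)=\max\{1,\,t-\tau_{1,t}\},\qquad b(t)=\max\big\{1,\,L\lfloor(t-1)/L\rfloor+1-\tau\big\}.
$$

The index $b(t)$ is no later than the first step of the window containing $t$, and

$$
t-2\tau\le b(t)\le\sigma(t)\le t. \tag{4}
$$

For complex $\lambda,\mu$, define

$$
\begin{aligned}
Y_t&=1-\sum_{s<t}h_{t,s}G_s,\\
G_t&=\lambda Y_{b(t)}+\mu\,\big(Y_{\sigma(t)}-Y_{b(t)}\big),\\
Q(\lambda,\mu)&=1-\sum_{s\le T}h'_{T,s}G_s.
\end{aligned} \tag{5}
$$

By induction, $G_t$ has total degree at most $t$. If $t$ lies in window $k$, then $G_t$ has degree at most $k$ in $\lambda$. This also follows by induction, since $Y_{b(t)}$ involves only earlier windows and multiplication by $\mu$ does not raise the degree in $\lambda$. Hence

$$
\deg Q\le T,\qquad \deg_\lambda Q\le n. \tag{6}
$$

Let $F(z)=z\,Q(z^2,z^2)$. This is an odd polynomial of degree at most $2T+1$, with $F'(0)=1$.

When $\lambda=\mu\in[0,1]$, recursion (5) is the run of the method under $S$ on $\mu x^2/2$. Here $x$ is a coordinate of the first stage, started at $1$. Therefore

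$$
F(z)^2\le2E_T(S)\qquad\text{for }z\in[-1,1]. \tag{7}
$$

All our hard functions have the form $\frac\lambda2\|Ux\|^2$. A finite run visits a bounded set, so replacing the square by a Huber function with a large enough threshold leaves the run unchanged. The lower bounds therefore also hold for functions with bounded gradients.

We use Bernstein's lemma (Ransford, 1995, Theorem 5.5.7). If a complex polynomial $p$ has degree at most $n$ and $|p|\le K$ on $[-1,1]$, then

$$
|p(x)|\le K\max_\pm\big|x\pm\sqrt{x^2-1}\big|^n\qquad\text{for all }x\in\mathbb C. \tag{8}
$$

**Lemma 1.** *Let $0<a\le1/2$. If $\deg p\le n$ and $|p|\le K$ on $[a,1]$, then $|p(\mu)|\le Ke^{4n\sqrt a}$ for all complex $|\mu|\le a$.*

*Proof.* Map $[a,1]$ affinely onto $[-1,1]$, sending $a$ to $1$. The image of $\mu$ is $1+\xi$, where $\xi=2(a-\mu)/(1-a)$ and $|\xi|\le8a$. The base of the power in (8) is at most

$$
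1+|\xi|+\sqrt{2|\xi|+|\xi|^2}=e^{\operatorname{arccosh}(1+|\xi|)}\le e^{\sqrt{2|\xi|}}\le e^{4\sqrt a}.\qquad∎
$$

**Lemma 2.** *Let $F$ be a polynomial with $F'(0)=1$ and $|F|\le\delta$ on $[-\rho,\rho]$, where $\rho\ge4\delta>0$. Then*

$$
\max_{|z|\le\rho}|F(z)|\ge\delta\,e^{\rho/(4\delta)}.
$$

*Proof.* Write the maximum as $\delta e^{\Lambda}$. By Cauchy's estimate, some $z_1$ with $|z_1|=e\delta<\rho$ has $|F(z_1)|\ge e\delta$. So $\Lambda\ge1$ and $z_1$ is not real. Replacing $F(z)$ by $-F(-z)$ if needed, assume $\operatorname{Im}z_1>0$.

On the upper half-disc of radius $\rho$, the function

$$
\Theta(z)=\frac2\pi\arg\frac{\rho+z}{\rho-z}
$$

is harmonic and nonnegative. Its boundary values are $0$ on the open diameter and $1$ on the open semicircle. It satisfies $\Theta(z)\le\frac4\pi\arctan(|z|/\rho)\le4|z|/(\pi\rho)$.

The maximum principle gives $\log(|F(z)|/\delta)\le\Lambda\Theta(z)$ in the half-disc. At $z_1$ this yields $1\le4e\delta\Lambda/(\pi\rho)$. Since $\pi>e$, we get $\Lambda\ge\rho/(4\delta)$. ∎

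### A.2 Stage Delays as Complex Curvature

Identify $\mathbb R^2$ with $\mathbb C$. The next lemma shows that averages over an ordered family of real symmetric matrices can rotate any given vector.

**Lemma 3.** *Let $P\ge4$ and $0<\alpha<\frac\pi2-\frac\pi{P-1}$. There are $r\in(0,1]$ and positive semidefinite $2\times2$ matrices $A_1,\dots,A_P$ with sum $I$ that have the following property. With $B_k=\sum_{i>k}A_i$,*

$$
\zeta v\in\operatorname{conv}\{B_0v,\dots,B_Pv\}
$$

*for every $v\in\mathbb C$ and every $\zeta\in\mathbb C$ with $|\zeta|\le r$ and $|\arg\zeta|\le\alpha$.*

*Proof.* For $1\le k\le P-1$, let $\Pi_k$ be the orthogonal projection onto the line at angle $k\pi/(P-1)$. For $\epsilon\in(0,1/2]$ to be chosen, set

$$
A_{k+1}=\epsilon^k\Pi_k,\qquad A_1=I-\sum_{k=1}^{P-1}\epsilon^k\Pi_k\succeq0.
$$

Then $\|\epsilon^{-k}B_k-\Pi_k\|\le2\epsilon$ for $1\le k\le P-1$.

Choose $\alpha'$ with $\alpha<\alpha'<\frac\pi2-\frac\pi{P-1}$. The compact arcs

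$$
\Gamma_\pm=\Big\{\cos\varphi\;e^{\pm i\varphi}:\ \alpha'\le\varphi\le\alpha'+\tfrac\pi{P-1}\Big\}
$$

lie in the open sectors $\alpha<\pm\arg z<\pi/2$. Fix $\epsilon$ so small that their closed $2\epsilon$-neighborhoods lie in the same sectors. Real parts on these neighborhoods are at least some $r_1\in(0,1]$. Put $r=\epsilon^{P-1}r_1$.

The case $v=0$ is trivial, so let $v\ne0$. Every closed angular interval of length $\pi/(P-1)$ contains the direction of one of the lines. Hence there are indices $k_\pm$ with $(\Pi_{k_\pm}v)/v\in\Gamma_\pm$. The numbers $\zeta_\pm=(B_{k_\pm}v)/v$ then satisfy

$$
\alpha<\pm\arg\zeta_\pm<\pi/2,\qquad\operatorname{Re}\zeta_\pm\ge r.
$$

The triangle with vertices $0,\zeta_+,\zeta_-$ therefore contains every $\zeta$ in the statement. Since $B_P=0$, the claim follows. ∎

**Lemma 4.** *Let $P,\alpha,r$ be as in Lemma 3. If $0<\lambda\le1$, $|\mu|\le r\lambda$ and $|\arg\mu|\le\alpha$, then*

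$$
\lambda\,|Q(\lambda,\mu)|^2\le2\overline E_T(2\tau).
$$

*Proof.* Give every stage two coordinates, and set

$$
Ux=\sum_{i=1}^PA_i^{1/2}x^{(i)},\qquad f(x)=\frac\lambda2\|Ux\|^2,\qquad w_1=U^\top(1,0)^\top.
$$

Since $UU^\top=I$, the function $f$ is convex and $1$-smooth, and $w_1$ is at distance $1$ from the minimizer $0$.

At step $t$, choose $k_t\in\{0,\dots,P\}$. Let stages $i\le k_t$ use query $b(t)$, and let stages $i>k_t$ use query $\sigma(t)$. By (4), every such sequence of choices gives a pattern in $\mathcal S_{2\tau}$.

All stages use the same coefficients, so the queries, gradients and output lie in the range of $U^\top$. Write them as $U^\top\widetilde Y_t$, $U^\top\widetilde G_t$ and $U^\top\widetilde W$. They satisfy the first and third lines of (5), with $\widetilde W$ in place of $Q$. By (1),

$$
\widetilde G_t=\lambda\widetilde Y_{b(t)}+\lambda B_{k_t}\big(\widetilde Y_{\sigma(t)}-\widetilde Y_{b(t)}\big).
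$$

Let $v_t=Y_{\sigma(t)}-Y_{b(t)}$ be the deterministic complex number given by (5) at $(\lambda,\mu)$. By Lemma 3, we can choose the $k_t$ independently at random so that

$$
\mathbb E[B_{k_t}]\,v_t=(\mu/\lambda)\,v_t.
$$

The variables $\widetilde Y_{b(t)}$ and $\widetilde Y_{\sigma(t)}$ depend only on $k_1,\dots,k_{t-1}$, so they are independent of $k_t$. Induction now gives $\mathbb E\widetilde Y_t=Y_t$ and $\mathbb E\widetilde G_t=G_t$. Hence $\mathbb E\widetilde W=Q(\lambda,\mu)$, and Jensen's inequality gives

$$
\tfrac\lambda2|Q(\lambda,\mu)|^2\le\mathbb E\,\tfrac\lambda2|\widetilde W|^2=\mathbb E f(w_{T+1})\le\overline E_T(2\tau).\qquad∎
$$

### A.3 Proof of Theorem 1

The assumption on $\kappa$ lets us choose $\alpha$ with $\frac\pi\kappa<\alpha<\frac\pi2-\frac\pi{P-1}$. Take $r$ from Lemma 3, and put $z_0=\sqrt{r/2}$ and $M=\overline E_T(2\tau)$. We may assume that $M$ is finite, and $M>0$ by (7). The constants $C_1,C_2$ below depend only on $P$ and $\kappa$.

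**Step 1: growth near the real axis.** Let $0<|z|\le z_0$ and $|\arg(z^2)|\le\alpha$. Put $\mu=z^2$ and $a=|\mu|/r$, so that $|\mu|\le a\le1/2$. Lemma 4 gives $|Q(\lambda,\mu)|\le\sqrt{2M/a}$ for all $\lambda\in[a,1]$. By (6), Lemma 1 applies to the polynomial $Q(\cdot,\mu)$. Evaluating at $\lambda=\mu$ gives

$$
|F(z)|\le\sqrt{2M}\,e^{C_1n|z|},\qquad C_1=4/\sqrt r. \tag{9}
$$

**Step 2: growth in the other directions.** Inequality (9) holds on $[-z_0,z_0]$. Since $\deg F\le3T$ and $1+\sqrt2<e$, inequality (8) gives

$$
|F(z)|\le\sqrt{2M}\,e^{C_1nz_0+3T}\qquad\text{for }|z|=z_0. \tag{10}
$$

Let $\Omega=\{0<|z|<z_0,\ \alpha/2<\arg z<\pi-\alpha/2\}$ and $p=\kappa/(\kappa-1)$. Since $\alpha>\pi/\kappa$, the number $\chi=\cos(p(\pi-\alpha)/2)$ is positive. On the closure of $\Omega$,

$$
\operatorname{Im}z\ge|z|\sin(\alpha/2),\qquad\operatorname{Re}\big[(z/(iz_0))^p\big]\ge\chi\,(|z|/z_0)^p,
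$$

where we use the principal power. Consider the subharmonic function

$$
\log\frac{|F(z)|}{\sqrt{2M}}-\frac{C_1n\operatorname{Im}z}{\sin(\alpha/2)}-\frac{3T}{\chi}\operatorname{Re}\big[(z/(iz_0))^p\big].
$$

It is nonpositive on the two straight sides of $\Omega$ by (9), and on the arc by (10). It is therefore nonpositive in $\Omega$. Since $F$ is odd, the resulting bound also covers $-\Omega$. Together with (9), we obtain

$$
|F(z)|\le\sqrt{2M}\,\exp\big(C_2(n|z|+T|z|^p)\big)\qquad\text{for all }|z|\le z_0.
$$

Take $\rho=z_0L^{1-\kappa}\le1$. Then $n\rho\le2T/L^\kappa$ and $T\rho^p\le T/L^\kappa$, so

$$
\max_{|z|\le\rho}|F(z)|\le\sqrt{2M}\,\exp(3C_2T/L^\kappa). \tag{11}
$$

**Step 3: comparison with the error on $S$.** Put

$$
\nu=\frac{z_0}{12C_2+4},\qquad c=\frac{\nu^2}2,\qquad\delta=\frac{\nu L}T.
$$

Suppose that $E_T(S)\le cL^2/T^2=\delta^2/2$. By (7), $|F|\le\delta$ on $[-\rho,\rho]$. Moreover,

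$$
\frac\rho{4\delta}=(3C_2+1)\frac T{L^\kappa}\ge1.
$$

Lemma 2 and (11) give $\sqrt{2M}\ge\delta\exp(T/L^\kappa)$. Squaring proves the theorem. ∎

### A.4 Proof of Theorem 2

Let $M=\overline E^{\,\rm com}_T(2\tau)$ and $\lambda\in[1/2,1]$. Let $W(\theta_1,\dots,\theta_T)$ be the output of (5) when its second line is replaced by

$$
G_t=\lambda Y_{b(t)}+\lambda\theta_t\big(Y_{\sigma(t)}-Y_{b(t)}\big).
$$

For $\theta\in\{0,1\}^T$, this is a run on $\lambda x^2/2$ under a common pattern in $\mathcal S_{2\tau}$. Hence $|W(\theta)|\le2\sqrt M$ at these points.

The function $W$ is affine in each $\theta_t$ separately. With $\zeta=\mu/\lambda$, it follows that

$$
Q(\lambda,\mu)=W(\zeta,\dots,\zeta)=\sum_{\theta\in\{0,1\}^T}W(\theta)\prod_{t=1}^T\zeta^{\theta_t}(1-\zeta)^{1-\theta_t}.
$$

If $|\mu|\le1/(2L)$, then $|\zeta|\le1/L$, and

$$
|Q(\lambda,\mu)|\le2\sqrt M\,(1+2/L)^T\le2\sqrt M\,e^{2T/L}.
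$$

Apply Lemma 1 in the variable $\lambda$ with $a=1/2$, and use $n\le2T/L$. This gives $|Q(\mu,\mu)|\le2\sqrt M\,e^{8T/L}$. For $\rho=(2L)^{-1/2}$, we conclude that

$$
\max_{|z|\le\rho}|F(z)|\le\sqrt{2M}\,e^{8T/L}.
$$

Now let $\delta=\sqrt L/(50T)$, and suppose that $E_T(S)\le\delta^2/2=L/(5000T^2)$. We have $\rho/(4\delta)\ge8.5\,T/L\ge1$. Inequality (7) and Lemma 2 give $\sqrt{2M}\ge\delta e^{T/(2L)}$. Squaring proves the theorem. ∎

### A.5 Proof of Theorem 3

Let $R=\|w_1-w^*\|$. We first construct an accelerated method whose displacement is a short sum of gradient differences.

**Lemma 5.** *For every integer $K\ge0$, there is a method with fixed coefficients that, without delays, uses at most $23\cdot2^K$ gradient evaluations and computes points $\bar x,x_0,\dots,x_K$ such that*

$$
u=w_1+\sum_{k=0}^K4^k\big(\nabla f(\bar x)-\nabla f(x_k)\big) \tag{12}
$$

*satisfies $f(u)-f(w^*)\le3R^2/4^K$.*

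*Proof.* Let $A=\sum_{k=0}^K4^k\le\frac43\,4^K$. Apply (F2) to $f$ from $w_1$, with parameter $2^{K+1}$. This gives $\bar x$ with $\|\nabla f(\bar x)\|\le R/A$. Set $u_K=w_1+A\nabla f(\bar x)$, so that $\|u_K-w^*\|\le2R$.

For $k=K,K-1,\dots,0$, define

$$
\phi_k(x)=f(x)+\frac{\|x-u_k\|^2}{2\cdot4^k},\qquad\hat x_k=\arg\min\phi_k,\qquad D_k=\|u_k-\hat x_k\|.
$$

The function $\phi_k$ is $2$-smooth. Apply (F2) to it from $u_k$, with parameter $2^{k+2}$, to obtain $x_k$ with $\|\nabla\phi_k(x_k)\|\le D_k/(2\cdot4^k)$. Set

$$
u_{k-1}=u_k-4^k\nabla f(x_k).
$$

Then $u_{-1}$ is the point $u$ in (12). Since $\nabla\phi_k(x)=\nabla f(x)+4^{-k}(x-u_k)$, every computed point is $w_1$ plus a fixed linear combination of gradients of $f$. The number of evaluations is at most

$$
(4\cdot2^K+1)+\sum_{k=0}^K(8\cdot2^k+1)\le23\cdot2^K.
$$

To bound the error, write

$$
\nabla\phi_k(x_k)=\big(\nabla f(x_k)-\nabla f(\hat x_k)\big)+4^{-k}(x_k-\hat x_k).
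$$

The two summands have a nonnegative inner product, by convexity. Using $\hat x_k=u_k-4^k\nabla f(\hat x_k)$, we get

$$
\|u_{k-1}-\hat x_k\|=4^k\|\nabla f(x_k)-\nabla f(\hat x_k)\|\le4^k\|\nabla\phi_k(x_k)\|\le D_k/2.
$$

For $k\ge1$, this implies $\min\phi_{k-1}\le\phi_{k-1}(\hat x_k)\le\phi_k(\hat x_k)=\min\phi_k$. Consequently,

$$
\min\phi_0\le\phi_K(w^*)\le f(w^*)+2R^2/4^K.
$$

Finally, $\|\nabla f(\hat x_0)\|=D_0$ and $\|u-\hat x_0\|\le D_0/2$. Smoothness gives

$$
f(u)-f(w^*)\le f(\hat x_0)-f(w^*)+\tfrac58D_0^2\le\tfrac54\big(\min\phi_0-f(w^*)\big)\le3R^2/4^K.\qquad∎
$$

**A linear test for the delay.** Let the pattern be $[\tau]$, and let $H\ge L$ be an integer. Query a point $x$ for $H$ steps, and then a point $\bar x$ for $H$ steps. Let $r_0$ be the last gradient received in the first half, and let $r_\ell$ be the $\ell$-th gradient received in the second half. For $0\le\ell\le H$,

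$$
r_\ell=\begin{cases}\nabla f(x),&\ell<L,\\ \nabla f(\bar x),&\ell\ge L.\end{cases}
$$

Put $j_*=\lceil\log_2L\rceil$. For every $j\ge0$ with $2^j\le H$, it follows that

$$
r_{2^j}-r_{\lfloor2^{j-1}\rfloor}=\mathbf 1[j=j_*]\,\big(\nabla f(\bar x)-\nabla f(x)\big). \tag{13}
$$

The left side has fixed coefficients, and the identity holds for arbitrary points $x$ and $\bar x$.

**The method.** Choose weights $\omega_j$ proportional to $(j+1)^{-1-\varepsilon/2}$, with $\sum_{j\ge0}\omega_j=1$. Epoch $m\ge0$ consists of the $N=2^m$ steps $2^m,\dots,2^{m+1}-1$. Put $H=\lfloor N/(4(m+1)^2)\rfloor$.

Call $j\ge0$ *active* if $2^j\le H$ and $46\cdot2^j\le\omega_jN$. For an active $j$, let $K_j\ge0$ be the largest integer with $46\cdot2^{j+K_j}\le\omega_jN$. The epoch processes the active indices one after another:

1. Run the method of Lemma 5 from $w_1$ with $K=K_j$. Hold each query for $2^j$ steps and use the last gradient received. Call the resulting points $\bar x_j,x_{j,0},\dots,x_{j,K_j}$.
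2. For each $0\le k\le K_j$, run the test on $x=x_{j,k}$ and $\bar x=\bar x_j$. Let $\Delta_{j,k}$ be the left side of (13).

Any unused steps query $w_1$. The result of the epoch is

$$
w_1+\sum_{j\text{ active}}\ \sum_{k=0}^{K_j}4^k\Delta_{j,k}. \tag{14}
$$

At every time, the method outputs the result of the last completed epoch.

Step 1 takes at most $\sum_j23\cdot2^{j+K_j}\le N/2$ steps in total. Since $j\le m$ and $K_j\le m$, step 2 takes at most $2H(m+1)^2\le N/2$ steps in total. The schedule therefore fits in the epoch. Neither the schedule nor any coefficient depends on $\tau$, $f$ or $T$, so this is a single oblivious method.

**Convergence.** After $T$ steps, the last completed epoch has length $N\ge T/4$. We have $2^{j_*}<2L$ and $1/\omega_{j_*}=O_\varepsilon(\log^{1+\varepsilon/2}(L+1))$. If $T\ge C_\varepsilon L\log^2(L+1)$ with $C_\varepsilon$ large enough, then

$$
8L(m+1)^2\le N\qquad\text{and}\qquad92L\le\omega_{j_*}N.
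$$

Thus $j_*$ is active and $L\le2^{j_*}\le H$.

By (13), every term of (14) with $j\ne j_*$ vanishes. The run with index $j_*$ holds each query for at least $L$ steps, so all the gradients it uses are exact. Hence (14) equals the point (12) with $K=K_{j_*}$.

Maximality of $K_{j_*}$ gives $2^{K_{j_*}}>\omega_{j_*}N/(92\cdot2^{j_*})$. By Lemma 5, after enlarging $C_\varepsilon$ if necessary,

$$
E_T([\tau])\le3\Big(\frac{92\cdot2^{j_*}}{\omega_{j_*}N}\Big)^2\le C_\varepsilon\,\frac{L^2\log^{2+\varepsilon}(L+1)}{T^2}.\qquad∎
$$
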